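# A short convergence proof for the inertial projected reflected gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a solvable variational inequality with a monotone, Lipschitz continuous operator on a real Hilbert space. Izuchukwu and Shehu proved that their inertial projected reflected gradient method with self-adaptive step sizes converges weakly when the inertial factor $\theta$ and the step-size parameter $\mu$ satisfy $0\le\theta<1/7$ and $0<\mu<(1-7\theta)/(4+2\sqrt2)$. We give a short, self-contained proof, in which the inertial step is paired with the reflected point and evaluated by one exact identity. The proof covers the larger range $0\le\theta<1/3$, $0<\mu<(1-3\theta)/(4+2\sqrt2)$. For strongly monotone operators it gives R-linear convergence on this whole range. The same identity shows that for every $\theta\ge1/3$ the method can fail on a planar problem, whatever the step sizes.

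**Keywords:** variational inequalities; reflected gradient method; inertia; weak convergence; linear convergence.

**2020 MSC:** 47H05; 47J20; 47J25; 65K15.

## 1. Introduction

Given a subset $\mathcal C$ of a real Hilbert space $\mathbb H$ and an operator $\mathcal A:\mathbb H\to\mathbb H$, the variational inequality problem asks for a point

$$z\in\mathcal C\quad\text{with}\quad\langle\mathcal Az,x-z\rangle\ge0\quad\forall x\in\mathcal C.\tag{1}$$

We write $S$ for the set of such points.

**Assumption 1.1.**

(a) $\mathcal C$ is nonempty, closed and convex.

(b) $\mathcal A$ is monotone and $L$-Lipschitz continuous on $\mathbb H$.

(c) $S\neq\emptyset$.

One step of Korpelevich's extragradient method [7] for (1) costs two projections and two values of $\mathcal A$. Popov [10] saved one of the values, and Tseng [13] saved one of the projections. Malitsky [8] saved both with the projected reflected gradient method

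$$x_{n+1}=P_{\mathcal C}\big(x_n-\lambda\mathcal A(2x_n-x_{n-1})\big),\tag{2}$$

which converges weakly under Assumption 1.1 for $0<\lambda<(\sqrt2-1)/L$. Variants with self-adaptive step sizes appear in [5, 12, 14].

Izuchukwu and Shehu [6] added inertia to (2):

$$x_{n+1}=P_{\mathcal C}\big(x_n+\theta(x_n-x_{n-1})-\lambda_n\mathcal A(2x_n-x_{n-1})\big).\tag{3}$$

Here $\lambda_n$ is chosen by an adaptive rule with a parameter $\mu$, recalled in Section 3. Their main result [6, Theorem 4.4] is that, under Assumption 1.1, the iterates converge weakly to a point of $S$ if

$$0\le\theta<\frac17,\qquad0<\mu<\frac{1-7\theta}{4+2\sqrt2}.\tag{4}$$

Their proof is the only one known to us. It builds an energy through three lemmas and then shows that this energy is nonnegative. It returns to the projection inequality to locate the weak cluster points, and it ends with a purpose-built argument that there is only one. Recent work on reflected methods treats other iterations, with averaging [4] or a filtered evaluation point [11], and without the inertial term of (3).

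**Question.** Is there a direct proof of this theorem that also explains what limits $\theta$?

We answer this as follows.

- We prove weak convergence under Assumption 1.1 for
$$0\le\theta<\frac13,\qquad0<\mu<\mu^*:=\frac{1-3\theta}{4+2\sqrt2},\tag{5}$$
a range that contains (4). The inertial step is paired with the reflected point $2x_n-x_{n-1}$ instead of $x_{n+1}$, and this pairing is computed exactly (Lemma 4.1). A single inequality (Lemma 4.2) then gives both hypotheses of Opial's lemma, with no need for a nonnegative energy or a special uniqueness argument.
- If $\mathcal A$ is also strongly monotone, the same inequality gives R-linear convergence under (5). The additional restriction $\theta<\min\{2\eta\lambda_0,4\sqrt2\eta\mu/L\}$ of [6, Theorem 5.3], where $\eta$ is the modulus of strong monotonicity, is not needed.
- The identity also shows that the bound $\theta<1/3$ cannot be relaxed.

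Several ingredients are borrowed. Testing the previous projection against $x_{n-1}$ and $x_{n+1}$, and telescoping $\langle\mathcal Az,x_n-z\rangle$, are Malitsky's ideas [8, Lemma 3.1 and Theorem 3.2], and both are used in [6]. The telescoping leaves a spare nonnegative term. Both papers keep it when proving linear convergence but discard it when proving weak convergence; we keep it throughout. For constant steps and no inertia, Cevher and Vũ [3] reach Opial's lemma through a different energy. The quantity $\|x_n-z\|^2-\theta\|x_{n-1}-z\|^2$ and the threshold $1/3$ go back to the inertial proximal method of Alvarez and Attouch [1]. That threshold also occurs for the inertial forward-reflected-backward method of Malitsky and Tam [9, Section 4], whose unrelaxed form agrees with (3) for affine $\mathcal A$ and constant steps.

Section 2 collects elementary facts and Section 3 states the method. Sections 4 and 5 prove weak and linear convergence. Section 6 gives the example for $\theta\ge1/3$, and Section 7 concludes.

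## 2. Preliminaries

**Definition 2.1.** The operator $\mathcal A$ is *$L$-Lipschitz continuous* ($L>0$) if $\|\mathcal Au-\mathcal Av\|\le L\|u-v\|$ for all $u,v\in\mathbb H$. It is *$\eta$-strongly monotone* ($\eta>0$) if $\langle\mathcal Au-\mathcal Av,u-v\rangle\ge\eta\|u-v\|^2$ for all $u,v\in\mathbb H$, and *monotone* if this holds with $\eta=0$.

For $u\in\mathbb H$, the metric projection $P_{\mathcal C}u$ is the unique point of $\mathcal C$ satisfying (see [2])

$$\langle P_{\mathcal C}u-u,\;P_{\mathcal C}u-x\rangle\le0\quad\forall x\in\mathcal C.\tag{6}$$

Expanding the squares gives, for all $a,b,y,z\in\mathbb H$,

$$2\langle a-b,y-z\rangle=\|a-z\|^2-\|b-z\|^2+\|y-b\|^2-\|y-a\|^2.\tag{7}$$

We also use three standard facts, and include their proofs.

**Lemma 2.2.**

(i) *If $0\le\kappa<1$ and $0\le s_n\le\kappa s_{n-1}+M$ for all $n\ge N$, then $\{s_n\}$ is bounded.*

(ii) (Minty) *Under Assumption 1.1, if $p\in\mathcal C$ and $\langle\mathcal Ax,x-p\rangle\ge0$ for all $x\in\mathcal C$, then $p\in S$.*

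(iii) (Opial) *Let $\{x_n\}$ be bounded, with all its weak cluster points in $S$. If $\lim\|x_n-z\|$ exists for every $z\in S$, then $\{x_n\}$ converges weakly to a point of $S$.*

**Proof.** (i) By induction, $s_n\le\max\{s_{N-1},M/(1-\kappa)\}$ for $n\ge N$.

(ii) Given $y\in\mathcal C$, take $x=p+t(y-p)$, divide by $t$, and let $t\downarrow0$.

(iii) If $p,q$ are weak cluster points, then $2\langle x_n,p-q\rangle=\|x_n-q\|^2-\|x_n-p\|^2+\|p\|^2-\|q\|^2$ converges. Hence $\langle p,p-q\rangle=\langle q,p-q\rangle$, so $p=q$. ∎

## 3. The method

The following is [6, Algorithm 1], with (4) widened to (5).

> **Algorithm 1.** Take $x_{-1},x_0\in\mathcal C$, $y_{-1}\in\mathbb H$, $\lambda_0>0$, and $\theta,\mu$ satisfying (5). For $n\ge0$, put
> $$w_n=x_n+\theta(x_n-x_{n-1}),\qquad y_n=2x_n-x_{n-1},\qquad x_{n+1}=P_{\mathcal C}(w_n-\lambda_n\mathcal Ay_n),$$
> $$\lambda_{n+1}=\begin{cases}\min\{\lambda_n,\ \mu\rho_n/\Delta_n\}&\text{if }\Delta_n>0,\\ \lambda_n&\text{otherwise,}\end{cases}$$
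> where
> $$\Delta_n=\langle\mathcal Ay_n-\mathcal Ay_{n-1},\,y_n-x_{n+1}\rangle,$$
> $$\rho_n=\sqrt2\,\|x_n-y_{n-1}\|^2+(2+\sqrt2)\|y_n-x_n\|^2+2\|x_{n+1}-y_n\|^2.$$

**Remark 3.1.** The point $y_{-1}$, which [6] leaves unspecified, is used only to compute $\lambda_1$. In [6] the iteration stops if $w_n=y_n=x_{n+1}$, and then $x_{n+1}\in S$ by (6). We omit this test and study the infinite sequence.

**Remark 3.2.** Write

$$d_n:=x_n-x_{n-1}=y_n-x_n,\qquad e_n:=x_n-y_{n-1}.$$

Then $\rho_n=\sqrt2\|e_n\|^2+(2+\sqrt2)\|d_n\|^2+2\|e_{n+1}\|^2$, so $2ab\le a^2+b^2$ gives

$$(\|d_n\|+\|e_n\|)\,\|e_{n+1}\|\le\rho_n.\tag{8}$$

Since $y_n-y_{n-1}=d_n+e_n$, Lipschitz continuity and (8) give $\Delta_n\le L\rho_n$. The step-size rule therefore yields

$$\lambda_n\downarrow\lambda\ge\min\{\lambda_0,\mu/L\}>0,\qquad\lambda_{n+1}\Delta_n\le\mu\rho_n.\tag{9}$$

## 4. Weak convergence results

For $z\in\mathbb H$, let

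$$\psi_n(z):=\|x_n-z\|^2-\theta\|x_{n-1}-z\|^2.$$

The first lemma uses only the definitions of $w_n$ and $y_n$.

**Lemma 4.1.** *For every $\theta\in\mathbb R$, $z\in\mathbb H$ and $n\ge0$,*

$$2\langle x_{n+1}-w_n,\,y_n-z\rangle=\psi_{n+1}(z)-\psi_n(z)+(1-3\theta)\|d_n\|^2-\|e_{n+1}\|^2.\tag{10}$$

**Proof.** Since $y_n-x_n=d_n$ and $y_n-x_{n-1}=2d_n$, identity (7) gives

$$\begin{aligned}2\langle x_{n+1}-x_n,y_n-z\rangle&=\|x_{n+1}-z\|^2-\|x_n-z\|^2+\|d_n\|^2-\|e_{n+1}\|^2,\\2\langle x_n-x_{n-1},y_n-z\rangle&=\|x_n-z\|^2-\|x_{n-1}-z\|^2+3\|d_n\|^2.\end{aligned}$$

Subtract $\theta$ times the second line from the first. ∎

Now set

$$c:=\theta+2\sqrt2\,\mu^*>0,\qquad\varepsilon:=\mu^*-\mu>0,\qquad a_n(z):=\psi_n(z)+c\|e_n\|^2.$$

**Lemma 4.2.** *Under Assumption 1.1, there is $N\ge1$ such that the iterates of Algorithm 1 satisfy*

$$a_{n+1}(z)+\varepsilon\rho_n+2\lambda_n\langle\mathcal Ay_n,y_n-z\rangle\le a_n(z)\qquad\forall n\ge N,\ \forall z\in\mathcal C.\tag{11}$$

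**Proof.** Let $n\ge1$, $t_n:=\lambda_n/\lambda_{n-1}\in(0,1]$ and $r_n:=x_{n+1}-w_n+\lambda_n\mathcal Ay_n$. Apply (6) to the projection $x_{n+1}$ with $x=z$, and to the projection $x_n$ with $x=\frac12(x_{n-1}+x_{n+1})\in\mathcal C$. This gives

$$\langle r_n,x_{n+1}-z\rangle\le0,\qquad\langle r_{n-1},y_n-x_{n+1}\rangle\le0,$$

and hence

$$\langle r_n,y_n-z\rangle\le\langle r_n-t_nr_{n-1},\,y_n-x_{n+1}\rangle.\tag{12}$$

Because $e_n=d_n-d_{n-1}$, we have $x_n-w_{n-1}=d_n-\theta d_{n-1}=(1-\theta)d_n+\theta e_n$. Thus

$$r_n-t_nr_{n-1}=\lambda_n(\mathcal Ay_n-\mathcal Ay_{n-1})+(1-t_n)\big[(1-\theta)d_n+\theta e_n\big]+(e_{n+1}-\theta e_n).$$

Pair the three terms with $y_n-x_{n+1}=-e_{n+1}$. Using (9) for the first and (8) for the second, we turn (12) into

$$\langle r_n,y_n-z\rangle\le\mu_n\rho_n-\|e_{n+1}\|^2+\theta\langle e_n,e_{n+1}\rangle,\qquad\mu_n:=\frac{\mu}{t_{n+1}}+1-t_n.$$

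Double this, insert (10) on the left, and use $2\langle e_n,e_{n+1}\rangle\le\|e_n\|^2+\|e_{n+1}\|^2$:

$$\begin{aligned}\psi_{n+1}(z)-\psi_n(z)+2\lambda_n\langle\mathcal Ay_n,y_n-z\rangle&\le2\mu_n\rho_n-(1-3\theta)\|d_n\|^2+\theta\|e_n\|^2-(1-\theta)\|e_{n+1}\|^2\\&=-2(\mu^*-\mu_n)\rho_n+c\|e_n\|^2-(c+\theta)\|e_{n+1}\|^2.\end{aligned}$$

The equality follows from the definition of $\rho_n$ and $(4+2\sqrt2)\mu^*=1-3\theta$. By (9), $t_n\to1$, so $\mu_n\to\mu$ and $2(\mu^*-\mu_n)\ge\varepsilon$ for all large $n$. Dropping $-\theta\|e_{n+1}\|^2$ gives (11). ∎

**Theorem 4.3.** *Let Assumption 1.1 hold, and let $\theta,\mu$ satisfy (5), as they do in particular under (4). Then the sequence $\{x_n\}$ of Algorithm 1 converges weakly to a point of $S$.*

**Proof.** We first use (11) with $z\in S$. Put $g_n:=\langle\mathcal Az,x_n-z\rangle\ge0$. By monotonicity and $\lambda_n\ge\lambda_{n+1}\ge\lambda$,

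$$\lambda_n\langle\mathcal Ay_n,y_n-z\rangle\ge\lambda_n\langle\mathcal Az,y_n-z\rangle=\lambda_n(2g_n-g_{n-1})\ge\lambda g_n+\lambda_{n+1}g_n-\lambda_ng_{n-1}.\tag{13}$$

So $V_n:=a_n(z)+2\lambda_ng_{n-1}$ satisfies

$$V_{n+1}+\varepsilon\rho_n+2\lambda g_n\le V_n\qquad(n\ge N).\tag{14}$$

In particular $\psi_n(z)\le V_n\le V_N$, and $\{x_n\}$ is bounded by Lemma 2.2(i). Then $V_n\ge\psi_n(z)$ is bounded below, so it converges, and (14) forces $g_n\to0$ and $\rho_n\to0$. Hence $d_n,e_n\to0$, and by boundedness

$$\|x_n-x\|^2-\|x_{n-1}-x\|^2\to0\qquad\forall x\in\mathbb H.\tag{15}$$

It follows that $V_n-(1-\theta)\|x_n-z\|^2\to0$. Thus $\lim\|x_n-z\|$ exists for every $z\in S$.

We next use (11) with an arbitrary $x\in\mathcal C$ in place of $z$. By monotonicity, (15) and $e_n\to0$,

$$2\lambda_n\langle\mathcal Ax,y_n-x\rangle\le a_n(x)-a_{n+1}(x)\to0.$$

Suppose $x_{n_k}\rightharpoonup p$. Then $p\in\mathcal C$, since $\mathcal C$ is weakly closed, and $y_{n_k}=x_{n_k}+d_{n_k}\rightharpoonup p$. As $\lambda>0$, we obtain $\langle\mathcal Ax,p-x\rangle\le0$ for all $x\in\mathcal C$. So $p\in S$ by Lemma 2.2(ii), and Lemma 2.2(iii) finishes the proof. ∎

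## 5. Linear convergence result

If $\mathcal A$ is $\eta$-strongly monotone and $L$-Lipschitz continuous, then $P_{\mathcal C}(I-\eta L^{-2}\mathcal A)$ is a contraction. By (6), its fixed point is the unique solution $z$ of (1).

**Theorem 5.1.** *Let $\mathcal C$ be nonempty, closed and convex, let $\mathcal A$ be $\eta$-strongly monotone and $L$-Lipschitz continuous on $\mathbb H$, and let $\theta,\mu$ satisfy (5). Then the sequence $\{x_n\}$ of Algorithm 1 converges R-linearly to $z$.*

**Proof.** Strong monotonicity adds $\lambda\eta\|y_n-z\|^2$ to the lower bound in (13), so (14) improves to

$$\varepsilon\rho_n+2\lambda g_n+2\lambda\eta\|y_n-z\|^2\le V_n-V_{n+1}\qquad(n\ge N).$$

Let $K:=\max\{1/(\lambda\eta),\,(2+c)/(2\varepsilon),\,\lambda_0/\lambda\}\ge1$. Since $x_{n+1}=y_n+e_{n+1}$ and $\rho_n\ge2\|e_{n+1}\|^2$,

$$V_{n+1}\le2\|y_n-z\|^2+(2+c)\|e_{n+1}\|^2+2\lambda_0g_n\le K(V_n-V_{n+1}).$$

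Thus $V_{n+1}\le qV_n$ with $q:=K/(K+1)\in[\frac12,1)$, and so $\psi_n(z)\le V_n\le Mq^n$ for some $M>0$ and all $n\ge N$. The numbers $s_n:=q^{-n}\|x_n-z\|^2$ then satisfy $s_n\le(\theta/q)s_{n-1}+M$. Since $\theta<q$, Lemma 2.2(i) gives $\|x_n-z\|^2=O(q^n)$. ∎

## 6. Sharpness of the bound on the inertial factor

We use the customary test problem for monotone operators, a rotation through a right angle.

**Example 6.1.** Let $\mathcal C=\mathbb H=\mathbb R^2$ and $\mathcal A(u_1,u_2)=(-u_2,u_1)$. Assumption 1.1 holds, and $S=\{0\}$. Run (3) with any $\theta\ge1/3$ and any positive step sizes, starting from $x_{-1}=0$ and $x_0\ne0$.

Here $\langle x_{n+1}-w_n,y_n\rangle=-\lambda_n\langle\mathcal Ay_n,y_n\rangle=0$, so (10) with $z=0$ reads

$$\psi_{n+1}(0)-\psi_n(0)=(3\theta-1)\|d_n\|^2+\|e_{n+1}\|^2\ge0.$$

Therefore $\|x_n\|^2\ge\psi_n(0)\ge\psi_0(0)=\|x_0\|^2$ for all $n\ge0$, and the iterates do not converge to the solution.

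## 7. Final remarks

The coefficient $1-3\theta$ in (10) accounts for both the convergence theorems and Example 6.1. The coefficient $1-7\theta$ in (4) comes from a further loss of $4\theta$ in the estimate [6, (42)], which has no counterpart here. The authors of [6] raise the problem of modifying the method to allow $\theta=1$. Example 6.1 shows that changing the step-size rule alone cannot achieve this under Assumption 1.1. We do not claim that the bound on $\mu$ in (5) is optimal.
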